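\documentclass[a4paper, 12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb, fullpage}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\GG}{\mathbb{G}_n}
\newcommand{\tv}{\mathrm{TV}}

\title{Consistent near-maximum likelihood estimation of a mixing density costs one degree of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The nonparametric maximum likelihood estimator of a mixing distribution is discrete, so an estimator that recovers a mixing density in $L_1$ must give up some likelihood. We determine how much, for normal and Poisson mixtures over a compact interval. The smallest possible loss of log-likelihood is asymptotically Huber's function of a single standard normal variable, with an explicit threshold that oscillates with the sample size. In particular, it is at most half a chi-square with one degree of freedom, although the loss incurred by the true density diverges. The EM algorithm, stopped when it comes within a given tolerance of the maximum, attains this bound. It is consistent for tolerances that diverge arbitrarily slowly, and for a fixed tolerance it is consistent exactly along those sample sizes that avoid a sparse sequence of critical values.
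\end{abstract}

\section{Introduction}
\label{S:intro}

Let $Y_1,\ldots,Y_n$ be independent observations from $f=f_P$, where
\[ f_Q(y) = \int_\X k(y \mid x) \, Q(dx), \]
the kernel $k$ is known, and the true mixing distribution $P$ has a density $p$. The log-likelihood $\ell(Q) = \sum_i \log f_Q(Y_i)$ is maximized over distributions on $\X$ by a discrete $\hat P$, the nonparametric maximum likelihood estimator or MLE \citep{lindsay}. To obtain a density instead, \citet{cmw} start from a guess $p_0$, run the EM iteration
\begin{equation}
\label{eq:em}
p_{t+1} = p_t \, \Gamma_{p_t}, \quad \text{where} \quad \Gamma_q(x) = \frac1n \sum_{i=1}^n \frac{k(Y_i \mid x)}{f_q(Y_i)},
\end{equation}
and stop when the likelihood is close to its maximum. They call the result a {\em near-MLE}. The name invites a question: how near to the maximum can an estimator be and still recover $p$? Smoothness alone costs nothing, since the atoms of $\hat P$ can be replaced by narrow bumps, but such an estimate stays far from $p$ in $L_1$.

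The theory of approximate maximizers is concerned with how {\em large} the deficit $\ell(\hat P) - \ell(Q)$ may be if $f_Q$ is to estimate $f$ well \citep[e.g.,][]{zhang2009, zhang2026, hmq}. For that purpose a smaller deficit does no harm. Modified likelihood methods can estimate $p$ itself \citep[e.g.,][]{kimsen}, but they maximize over a different model. Closest to our question is the result of \citet{zv} that, for normal and Poisson mixtures over a compact set, $\ell(\hat P) - \ell(P)$ diverges in probability unless $P$ has finite support.

As for the algorithm, its Kullback--Leibler monotonicity properties go back to \citet{ct} and \citet{vsk}. \citet{rei} use such properties to justify a discrepancy principle for integral equations with deterministic noise, which stops once the fit is about as good as that of the true solution. In our setting this would require a diverging tolerance, at least as large as $\ell(\hat P) - \ell(P)$. We know of no lower bound on the deficit of a consistent estimator, and of no consistency result for \eqref{eq:em} at smaller tolerances.

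Here we answer the question for normal and Poisson kernels. Proposition~\ref{prop:cost} gives the asymptotic distribution of the smallest deficit compatible with $L_1$ consistency, and Proposition~\ref{prop:optimal} shows that the near-MLE attains it. One consequence is that, if \eqref{eq:em} is stopped at the first $T$ with $\ell(\hat P) - \ell(p_T) \leq \Delta$, then
\begin{equation}
\label{eq:wilks}
\lim_{\epsilon \downarrow 0} \, \liminf_{n \to \infty} \, \Pr\Bigl\{ \int |p_T - p| \, dx \leq \epsilon \Bigr\} = \Pr(\chi_1^2 \leq 2\Delta).
\end{equation}
The right-hand side involves neither $p$, nor $p_0$, nor the kernel.

\section{The likelihood cost of consistency}
\label{S:cost}

\subsection{Definition}

After a translation, $\X = [-a,a]$, and the kernel is either
\[ k(y \mid x) = {\sf N}(y \mid x, \tau) \quad \text{or} \quad k(y \mid x) = {\sf Pois}(y \mid x + \tau - a), \]
with $\tau \geq 2a$ in the second case, where $dy$ means counting measure. In both cases the variance $\tau(x)$ of $k(\cdot \mid x)$ has maximum $\tau$. Write $D$ for Kullback--Leibler divergence and $\alpha(x) = \pi^{-1}(a^2 - x^2)^{-1/2}$ for the arcsine density. Our only assumptions are
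\begin{equation}
\label{eq:assume}
D(\alpha, p) < \infty \quad \text{and} \quad D(p, p_0) < \infty.
\end{equation}
The first is Szeg\H{o}'s condition, and it implies that $\log p$ is integrable. Both hold for the three mixing densities in \citet{cmw}, restricted to $[0,10]$, with uniform $p_0$.

Let $\|\cdot\|$ and $\langle \cdot, \cdot \rangle$ refer to $L_2(f)$, let $|\cdot|_r$ be the $L_r(P)$ norm, and let $\|\cdot\|_\tv$ be the total variation norm, which is the $L_1$ norm for densities. Set $\GG v = n^{-1/2} \sum_i \{v(Y_i) - \langle v, 1 \rangle\}$. Positive constants $c, C$ depend only on the model and may change from line to line, and $\asymp$ means equality up to such constants.

Put $\kappa_z(y) = k(y \mid z)/f(y)$, an entire function of $z$. Because $P$ charges every neighborhood of $\pm a$, the form of the kernels gives
\begin{equation}
\label{eq:envelope}
\sup_{|z| \leq a(1+\epsilon)} |\kappa_z(y)| \leq C_\epsilon e^{C\epsilon|y|}, \quad 0 < \epsilon \leq 1.
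\end{equation}
Define the compact operator $K: L_2(f) \to L_2(P)$ by $Kv(x) = \int v(y) k(y \mid x) \, dy = \langle v, \kappa_x \rangle$, and let $1 = \lambda_0 \geq \lambda_1 \geq \cdots$ be its squared singular values. These are the squared canonical correlations between an observation and its latent variable. It will follow from Propositions~\ref{prop:fock}--\ref{prop:split} that
\begin{equation}
\label{eq:lambda}
\lambda_j = \frac{(a^2/4\tau)^j}{j!} \, e^{O(\sqrt j)} \quad \text{and} \quad \lambda_{j-1}/\lambda_j \asymp j.
\end{equation}
Call a sequence of sample sizes $n \to \infty$ {\em regular} if there is an index $m = m(n)$ such that
\[ n\lambda_m = O(1) \quad \text{and} \quad n \lambda_{m-1} \to \infty. \]
Every sequence has a regular subsequence: by \eqref{eq:lambda}, one can take $m$ to be either the first index with $n\lambda_m \leq 1$ or the one before it. Finally, define
\[ \theta_n = (2 G n \lambda_m)^{1/2}, \quad G = e^{-D(\alpha, p)}, \quad \text{and} \quad H_\theta(z) = \max_{|\beta| \leq \theta} \, (z\beta - \beta^2/2). \]
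This $H_\theta$ is Huber's function, equal to $z^2/2$ for $|z| \leq \theta$ and to $\theta|z| - \theta^2/2$ otherwise. We will show that the cost of consistency is $H_{\theta_n}(Z)$, with $Z$ standard normal.

\subsection{Illustration}

A heuristic picture may help before the proofs. In the coordinates given by the singular functions of $K$, the data amount to independent standard normals $Z_j$. Fitting $Z_j$ gains $Z_j^2/2$ in log-likelihood and requires a change in $p$ of size $|Z_j|/(n\lambda_j)^{1/2}$. For $j < m$ this change is negligible, so a consistent estimator can collect the same gain as the MLE. For $j > m$ it is far more than positivity allows, so even the MLE collects almost nothing. Since consecutive eigenvalues are widely separated, only $j=m$ is in dispute. In that coordinate, positivity lets the MLE move by at most $\theta_n$ standard errors and gain $H_{\theta_n}(Z_m)$, whereas a consistent estimator can move by only $o(\theta_n)$.

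The difficulty is that positivity and total variation are not Hilbert space notions. Consecutive singular values differ only by a factor of order $\sqrt m$, so we cannot afford to lose such a factor when passing between the $L_1$, $L_2$, and $L_\infty$ norms.

\subsection{Properties of the kernel}

We work with entire functions, using the transform of \citet{bargmann}. Fix $x$ with $\tau(x) > 0$. The ratios $\partial_x^j k(y \mid x)/k(y \mid x)$ are Hermite or Charlier polynomials. They form an orthogonal basis of $L_2\{k(\cdot \mid x)\}$, with squared norms $j!/\tau(x)^j$. So $\Psi = Kv$ is entire,
\[ \int |v(y)|^2 k(y \mid x) \, dy = \sum_{j \geq 0} \frac{\tau(x)^j}{j!} |\Psi^{(j)}(x)|^2 = \int_{\mathbb C} |\Psi(z)|^2 \, \frac{e^{-|z-x|^2/\tau(x)}}{\pi \tau(x)} \, dA(z), \]
where $A$ is area, and every entire $\Psi$ for which the last integral is finite comes from some $v$. This $v$ does not depend on $x$, by uniqueness of Laplace transforms. Integrating over $x$ shows that $K$ is an isometry from complex $L_2(f)$ {\em onto} the entire functions with
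\[ \|\Psi\|^2 := \int_{\mathbb C} |\Psi|^2 \rho \, dA < \infty, \quad \text{where} \quad \rho(z) = \int \frac{e^{-|z-x|^2/\tau(x)}}{\pi \tau(x)} \, P(dx). \]
Real $v$ correspond to $\Psi$ that are real on $\X$. All polynomials belong to this space, so the mixture is identifiable. The weight $\rho$ is a probability density and, for large $r = |z|$,
\begin{equation}
\label{eq:rho}
\log \rho(z) = -r^2/\tau + O(r) \quad \text{and} \quad \partial_r \log\{r \rho(re^{i\phi})\} \leq -r/\tau.
\end{equation}
Only the lower bound in the Poisson case is not immediate. For that, restrict the integral to $[a - 1/r, a]$, which has probability at least $r^{-1}e^{-Cr}$ by Jensen's inequality.

Let $\gamma_j$ be the minimum of $\|z^j g\|$ over entire $g$ with $g(0) = 1$. The minimizer $M_j$ is unique, hence real on $\X$. Put $r_j = (\tau j)^{1/2}/10$, and let $\|\cdot\|_{(j)}$ be the norm computed over $|z| > r_j$ only.

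\begin{prop}
\label{prop:fock}
For all large $j$ and all entire $g$, the following hold.
\begin{itemize}
\item[(a)] If $|u(z)| \leq \max(|z|, r_j)^j$ for all $z$, then $\|ug\| \leq 2\|z^j g\|_{(j)}$.
\item[(b)] $\gamma_j^2 = j! \, \tau^j e^{O(\sqrt j)}$, $\gamma_{j+1}/\gamma_j \asymp \sqrt j$, and $|M_j(z)| \asymp 1$ for $|z| \leq 2a$.
\item[(c)] $|g(z)| \leq C\|z^j g\|/\gamma_j$ for $|z| \leq 2a$.
\end{itemize}
\end{prop}

\begin{proof}
Apply the mean value inequality to $|z^j g|^2$ on unit discs centered on the circle $|z| = 10r_j$. By \eqref{eq:rho} and the maximum principle,
\begin{equation}
\label{eq:inner}
\max_{|z| \leq 10 r_j} |g(z)| \leq (10 r_j)^{-j} e^{j/2 + C\sqrt j} \, \|z^j g\|_{(j)}.
\end{equation}
So $|ug| \leq 2^{-j}\|z^j g\|_{(j)}$ on $|z| \leq r_j$, which gives (a).

By \eqref{eq:rho}, $\gamma_j^2 \leq \|z^j\|^2 \leq j! \, \tau^j e^{C\sqrt j}$. Taking $g = M_j$ in \eqref{eq:inner} gives the matching lower bound, and also $|M_j| \leq e^{C\sqrt j}$ on $|z| \leq 10r_j$. If $M_j(w) = 0$ with $|w| \leq r_j/4$, then $g = wM_j/(w-z)$ has $g(0) = 1$ and, by (a), $\|z^j g\| \leq \frac23 \gamma_j$, a contradiction. Therefore $C\sqrt j - \log|M_j|$ is non-negative and harmonic on $|z| < r_j/4$, and Harnack's inequality gives $\log|M_j| = O(\sqrt j/r_j) = O(1)$ on $|z| \leq 2a$.

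Part (a) gives $\gamma_{j-1} \leq \|z^{j-1}M_j\| \leq 2\gamma_j/r_j$. For the opposite bound, let $\Phi$ be the primitive of $z^j M_j$ that vanishes at 0, so that $\gamma_{j+1} \leq (j+1)\|\Phi\|$. On $|z| \leq r_j$ we have $|\Phi| \leq r_j 2^{-j}\gamma_j$. Along a ray, with $W(r) = r\rho(re^{i\phi})$ and $r > r_j$, \eqref{eq:rho} gives
\[ |\Phi(re^{i\phi}) - \Phi(r_j e^{i\phi})| \, W(r)^{1/2} \leq \int_{r_j}^r e^{-r_j(r-s)/2\tau} \, |\Phi'(se^{i\phi})| \, W(s)^{1/2} \, ds. \]
By Young's inequality, $\|\Phi\| \leq (r_j 2^{-j} + 2\tau/r_j)\gamma_j$, which completes (b).

By minimality, $z^l M_l$ is orthogonal to every function vanishing to order $l+1$ at 0. So $z^l M_l/\gamma_l$, $l \geq j$, is an orthonormal basis of the functions vanishing to order $j$. By Cauchy--Schwarz, $|g(z)|^2 \leq C \|z^j g\|^2 \sum_{l \geq j} (2a)^{2(l-j)}/\gamma_l^2$ on $|z| \leq 2a$, and (c) follows from (b).
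\end{proof}

Next we isolate the disputed direction. Spectra of operators on spaces of entire functions were linked to orthogonal polynomials by \citet{fp}, and we need a version of that link with relative error $o(1)$. The numbers $d_\pm$ below measure how far one generalized moment can move when the previous $m$ are fixed, as in the theory of canonical moments \citep{ds}. Write $s_m = (a/2)^m/\gamma_m$.

\begin{prop}
\label{prop:split}
For every large $m$ there are an $m$-dimensional subspace $V$ of real $L_2(f)$ and a unit vector $v_* \perp V$ with the following properties. Here $\psi = Kv_*$, and $\Pi$ and $R$ are the projections onto $V$ and $(V \oplus \mathbb{R}v_*)^\perp$.
\begin{itemize}
\item[(a)] $|\psi|_\infty \leq Cs_m$ and $\sup_{x \in \X} \|R\kappa_x\| + \E \sup_{x \in \X} |\GG R\kappa_x| \leq Cs_m/\sqrt m$.
\item[(b)] Over the set $\{v \in V: |Kv|_1 \leq 1\}$, we have $\sup \|v\| + \E \sup |\GG v| \leq C/(s_m \sqrt m)$.
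\item[(c)] $\lambda_m \asymp s_m^2$ and, as $m \to \infty$,
\[ d_\pm := \min\Bigl\{ \int (Kv \mp \psi) \, dP: v \in V, \; Kv \mp \psi \geq 0 \text{ on } \X \Bigr\} \sim (2G\lambda_m)^{1/2}. \]
\item[(d)] There are positive measures $Q_\pm$ on $\X$, of mass $1 + o(1)$, with $\int Kv \, d(Q_\pm - P) = 0$ for all $v \in V$ and $\int \psi \, d(Q_\pm - P) = \pm d_\pm$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Let $\omega$ be the monic Chebyshev polynomial of degree $m$ on $\X$, so that $|\omega|_\infty = 2(a/2)^m$. Let $x_1,\ldots,x_m$ be its zeros and $V$ the span of the $\kappa_{x_i}$. The zeros are symmetric, so $\omega(z)^2 = \prod_i (z^2 - x_i^2)$ and
\[ |\omega(z)| \geq |z|^m (1 - a^2/r_m^2)^{m/2} \geq c|z|^m, \quad |z| \geq r_m. \]
If $v \perp V$, then $g = Kv/\omega$ is entire, and $\|z^m g\| \leq C\|v\|$ by Proposition~\ref{prop:fock}(a). By Proposition~\ref{prop:fock}(c), $|g| \leq C\|v\|/\gamma_m$ on $|z| \leq 2a$, and $\gamma_m$ can be replaced by $\gamma_{m+1}$ if $g(0) = 0$. Let $v_* \in V^\perp$ be a unit vector orthogonal to the kernel of the non-zero functional $v \mapsto g(0)$. The bound on $\psi$ follows. For $v$ in the range of $R$, Cauchy's estimates show that the $l$th Taylor coefficient of $g$ is $\langle v, w_l \rangle$, with $w_l$ in that range and $\|w_l\| \leq C(2a)^{-l}/\gamma_{m+1}$. Thus $R\kappa_x = \omega(x)\sum_l x^l w_l$. Since $\E|\GG w_l| \leq \|w_l\|$, this proves (a).

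(b) Let $q$ be a polynomial of degree at most $l \leq m$, and let $J(z) = \{z + (z^2 - a^2)^{1/2}\}/a$ map the complement of $\X$ onto the exterior of the unit disc. For $|z| \geq 2a$, harmonic measure on $\X$ seen from $z$ has a density $\alpha_z \leq C\alpha$. By subharmonicity and Jensen's inequality,
\[ \log|q(z)/J(z)^l| \leq \int \alpha_z \log|q| \, dx \leq \log|q|_1 + D(\alpha_z, p) \leq \log|q|_1 + C. \]
Since $|J(z)| \leq (2|z|/a)(1 + a^2/4|z|^2)$, this and the maximum principle give
\begin{equation}
\label{eq:poly}
|q(z)| \leq C |q|_1 (2/a)^l \max(|z|, r_m)^l, \quad z \in \mathbb{C}.
\end{equation}
In particular, $|q|_1 \geq c(a/2)^m$ if $q$ is monic of degree $m$. Write $M = M_m$, which is positive on $\X$, and $u_q = K^{-1}(qM)$. By \eqref{eq:poly} and Proposition~\ref{prop:fock}(a),
\begin{equation}
\label{eq:uq}
\|u_q\| \leq C m^{-i/2} |q|_1/s_m \quad \text{if } \deg q \leq m - i, \quad i = 0, 1, 2.
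\end{equation}
Part (a) gives $|K(I - \Pi)u|_\infty \leq Cs_m\|u\|$ for all $u$, so
\begin{equation}
\label{eq:close}
|K\Pi u_q - qM|_\infty \leq C|q|_1/\sqrt m \quad \text{if } \deg q \leq m-1.
\end{equation}
Hence $|K\Pi u_q|_1 \asymp |q|_1$, and $q \mapsto \Pi u_q$ is a bijection from the real polynomials of degree at most $m-1$ onto $V$. The bound on $\|v\|$ is now \eqref{eq:uq} with $i = 1$.

Let $V'$ be the hyperplane of $V$ corresponding to $\deg q \leq m-2$. In the norm $|K \cdot|_1$, choose a unit vector $v_0 \in V$ at distance 1 from $V'$. Every $v \in V$ with $|Kv|_1 \leq 1$ equals $\beta v_0 + v'$, with $|\beta| \leq 1$, $v' \in V'$, and $|Kv'|_1 \leq 2$. By \eqref{eq:uq} with $i=2$, $\|v'\| \leq C/(ms_m)$. The restriction of $\GG$ to $V'$ has expected norm at most $\sqrt m$, and $\E|\GG v_0| \leq \|v_0\|$, so (b) follows.

(c) We have $u_\omega \perp V$, so $\omega M = \langle u_\omega, v_* \rangle \psi + KRu_\omega$. Also $\|u_\omega\| \leq C\gamma_m$ by \eqref{eq:uq}, while $|\omega M|_\infty \asymp \gamma_m s_m$. Part (a) then forces $|\langle u_\omega, v_* \rangle| \asymp \gamma_m$. After choosing the sign of $v_*$,
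\[ |\psi - b \, \omega M|_\infty \leq Cs_m/\sqrt m \quad \text{for some } b \asymp 1/\gamma_m. \]
For $q$ of degree $m$ with leading coefficient $\sigma = \pm 1$, put $\varphi_q = \sigma\psi + bK\Pi u_{q - \sigma\omega}$. These functions run through $\sigma\psi + KV$. By \eqref{eq:close} and $|q|_1 \geq c(a/2)^m$,
\[ |\varphi_q - b \, qM|_\infty \leq Cb|q|_1/\sqrt m. \]
The space $KV$ contains $K\Pi 1 = 1 + O(s_m)$. So, if either $q$ or $\varphi_q$ is non-negative on $\X$, then the other can be made non-negative, within its class, by a correction of relative size $O(m^{-1/2})$ in $L_1(P)$. Consequently,
\[ d := \min_{v \in V} |\psi + Kv|_2 \sim b \min_{q: \, \sigma = 1} |qM|_2 \quad \text{and} \quad d_\pm \sim b \min_{q \geq 0: \, \sigma = \mp 1} \int qM \, dP. \]

We evaluate these with two classical results \citep[Theorems~12.7.1 and 1.21.1]{szego}. First, if $w \geq 0$ and both $w$ and $\log w$ are $\alpha$-integrable, then the minimum of $\int S^2 w \alpha \, dx$ over monic $S$ of degree $l$ is asymptotic to $2(a/2)^{2l} \exp \int \alpha \log w \, dx$. This remains true with a factor $M$ or $M^2$ in the weight, because Proposition~\ref{prop:fock}(b) makes the functions $\log M_m$ relatively compact in $C(\X)$. Second, a polynomial of degree $m$ that is non-negative on $\X$ equals $S_1^2 + (a^2 - x^2)S_2^2$ for even $m$, and $(a+x)S_1^2 + (a-x)S_2^2$ for odd $m$, each term having degree at most $m$. The coefficients of $x^m$ in the two terms have opposite signs, so the minimum for $d_\pm$ uses only the term of sign $\sigma$. Since $\int \alpha \log(a \pm x) \, dx = \log(a/2)$, we get in every case, with $\bar M = \exp \int \alpha \log M \, dx \asymp 1$,
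\[ d \sim (2G)^{1/2} \, b\bar M (a/2)^m \quad \text{and} \quad d_\pm \sim 2G \, b\bar M (a/2)^m. \]

It remains to show that $\lambda_m^{1/2} \sim d$. By (a), $\lambda_m^{1/2}$ is within $Cs_m/\sqrt m$ of the corresponding singular value of $K(I-R)$, which is the minimum of $|\beta\psi + Kv|_2$ over $v \in V$ and $\beta^2 + \|v\|^2 = 1$. This minimum is at most $d \asymp s_m$. So the minimizer has $|Kv|_1 \leq Cs_m$, and (b) gives $\|v\| \to 0$. Hence the minimum is at least $|\beta| d \sim d$.

(d) The functional $N(\varphi) = \inf\{\int Kv \, dP: v \in V, \; Kv \geq \varphi\}$ is finite and sublinear on $C(\X)$. By the Hahn--Banach theorem, some linear functional is dominated by $N$ and agrees with it at $\pm\psi$. Domination makes this functional positive and equal to $P$ on $KV$, so it is a measure $Q_\pm$ with the stated integrals. Integrating $K\Pi 1$ gives its mass.
\end{proof}

\subsection{Properties of the likelihood}

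Along a regular sequence, \eqref{eq:lambda} and Proposition~\ref{prop:split}(c) give
\begin{equation}
\label{eq:orders}
m! = n^{1 + o(1)}, \quad \theta_n \asymp s_m \sqrt n = O(1), \quad \theta_n \sqrt m \to \infty.
\end{equation}
Since $\theta_n$ may tend to zero, we need a quadratic expansion of the log-likelihood with a very small remainder. Let $\B$ be the set of functions $g = f_\mu/f$, with $\mu$ a signed measure on $\X$, such that $\|\mu\|_\tv \leq 3$ and $n\|g\|^2 \leq m^2$.

\begin{prop}
\label{prop:quad}
Along a regular sequence, for large $n$, every $g \in \B$ satisfies $|g(y)| \leq e^{-cm}$ for $|y| \leq 4m$, and $\int_{|y| > 4m} g^2 f \, dy \leq n^{-3}$. Moreover,
\[ \sup_{g \in \B} \, \Bigl| \sum_{i=1}^n [\log\{1 + g(Y_i)\} - g(Y_i)] + \frac n2 \|g\|^2 \Bigr| = o_p(\theta_n). \]
\end{prop}

\begin{proof}
For either kernel and any $C$, $\int_{|y| > 4m} e^{C|y|} f(y) \, dy \leq n^{-4 + o(1)}$. With \eqref{eq:envelope}, this gives the tail bound. It also shows that all $|Y_i| \leq 4m$ with probability tending to 1.

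Let $l = \lfloor m/2 \rfloor$. A polynomial $q$ of degree at most $l$ has $\|q\| \leq C^l \sqrt{l!} \, |q|_\infty$, by \eqref{eq:rho} and \eqref{eq:poly}, so
\[ \Bigl| \int q \, d\mu \Bigr| = |\langle K^{-1}q, g \rangle| \leq n^{-1/4 + o(1)} |q|_\infty. \]
Now $g(y) = \int \kappa_x(y) \, \mu(dx)$, and the disc $|z| \leq a(1+\epsilon)$ contains the ellipse $|J(z)| = 1 + \sqrt\epsilon$. Approximate $x \mapsto \kappa_x(y)$ by its Chebyshev series, truncated at degree $l$. By \eqref{eq:envelope},
\[ |g(y)| \leq C_\epsilon e^{4C\epsilon m} \{ (1 + \sqrt\epsilon)^{-l} + n^{-1/4 + o(1)} \}, \quad |y| \leq 4m. \]
For a small fixed $\epsilon$, this is at most $e^{-cm}$.

Write $\tilde g = g 1_{\{|y| \leq 4m\}}$. We cover these functions by matching moments, as in \citet{gv}. For $|y| \leq 4m$, the $j$th Taylor coefficient of $x \mapsto \kappa_x(y)$ is at most $e^{Cm}(2a)^{-j}$. So knowing $\int (x/a)^j \, d\mu$ to within $n^{-3}$, for all $j \leq m^2$, determines $\tilde g$ to within $n^{-2}$. This gives a uniform $n^{-2}$-net of size at most $e^{m^4}$. The sum $\sum_i \tilde g(Y_i)^2$ has terms at most $e^{-2cm}$ and variance at most $m^2 e^{-2cm}$. By Bernstein's inequality, it deviates from its mean by more than $e^{-cm/2}$ with probability at most $2\exp(-e^{cm}/3m^2)$. A union bound yields
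\[ \sup_{g \in \B} \, \Bigl| \sum_{i=1}^n g(Y_i)^2 - n\|g\|^2 \Bigr| = O_p(e^{-cm/2}). \]
Finally, $|\log(1 + \tilde g) - \tilde g + \tilde g^2/2| \leq e^{-cm}\tilde g^2$, and $m^2 e^{-cm/2} = o(\theta_n)$ by \eqref{eq:orders}.
\end{proof}

We can now give the first main result. Part (a) bounds the deficit of every distribution close to $P$ in total variation, and part (b) shows that the bound is attained.

\begin{prop}
\label{prop:cost}
Along a regular sequence, there are random variables $Z_n$, converging in distribution to ${\sf N}(0,1)$, for which the following hold.
\begin{itemize}
\item[(a)] Uniformly over all probability measures $Q$ on $\X$,
\[ \ell(\hat P) - \ell(Q) \geq H_{\theta_n}(Z_n) - C\theta_n |Z_n| \, \|Q - P\|_\tv - o_p(\theta_n). \]
\item[(b)] There are random densities $q_n$ with $|q_n/p - 1|_\infty = o_p(1)$ and
\[ \ell(\hat P) - \ell(q_n) = H_{\theta_n}(Z_n) + o_p(\theta_n). \]
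\end{itemize}
\end{prop}

\begin{proof}
Take $Z_n = \GG v_*$. The function $g_+ = f_{Q_+}/f - 1$ equals $d_+ v_* + Rg_+$ and belongs to $\B$. By Propositions~\ref{prop:split}--\ref{prop:quad}, $d_+^{-1} g_+ 1_{\{|y| \leq 4m\}}$ is within $o(1)$ of $v_*$ in $L_2(f)$ and is uniformly $o(\sqrt n)$. Also $\langle v_*, 1 \rangle = \int \psi \, dP \to 0$. So $Z_n$ is asymptotically standard normal by Lindeberg's theorem.

Let $\xi \in V$ represent the restriction of $\GG$ to $V$, so that $\|\xi\|^2 = O_p(m)$, and put $\ell^* = \ell(P) + \|\xi\|^2/2$. For a positive measure $Q$, define $\tilde\ell(Q) = \ell(Q) - n\{Q(\X) - 1\}$, which is at most $\ell\{Q/Q(\X)\}$. Associate with $Q$ the quantities
\[ g = f_Q/f - 1, \quad \zeta = \|\sqrt n \, \Pi g - \xi\|, \quad \beta = \sqrt n \, \langle g, v_* \rangle = \sqrt n \int \psi \, d(Q - P). \]
By Proposition~\ref{prop:split}(a), $|\beta| \leq C\theta_n\|Q - P\|_\tv$. Suppose that $\|Q - P\|_\tv \leq 3$ and $n\|g\|^2 \leq m^2$. Proposition~\ref{prop:quad} gives $\tilde\ell(Q) - \ell(P) = \sqrt n \, \GG g - n\|g\|^2/2 + o_p(\theta_n)$, and the contribution of $Rg$ to this is $O_p(\theta_n/\sqrt m)$ by Proposition~\ref{prop:split}(a). So, uniformly over such $Q$,
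\begin{equation}
\label{eq:expand}
\tilde\ell(Q) = \ell^* - \zeta^2/2 + Z_n\beta - \beta^2/2 + o_p(\theta_n).
\end{equation}
If $n\|g\|^2 = m^2$, then $\zeta \geq m - O_p(\sqrt m)$ and the right-hand side is less than $\ell(P)$, with probability tending to 1. By concavity, $\ell(Q) < \ell(P)$ then holds for all probability measures with $n\|g\|^2 \geq m^2$. So \eqref{eq:expand} applies to $\hat P$, and every probability measure satisfies
\begin{equation}
\label{eq:upper}
\ell(Q) \leq \ell^* + C\theta_n |Z_n| \, \|Q - P\|_\tv + o_p(\theta_n).
\end{equation}

Next we attain $\ell^*$. Extend the functional $Kv \mapsto n^{-1/2}\GG v$ from $KV$ to $L_1(P)$ by the Hahn--Banach theorem. By Proposition~\ref{prop:split}(b), the extension is represented by a function $h$ with
\[ \eta := |h|_\infty = O_p\{1/(\theta_n\sqrt m)\} = o_p(1). \]
(As $V$ is finite-dimensional, $h$ can be chosen measurably, at the cost of a factor 2 in $\eta$.) We may assume $\eta < 1/2$. The measure $(1+h)P$ has $\zeta = 0$ and $\beta = o_p(\theta_n)$. By \eqref{eq:expand} and \eqref{eq:upper}, its normalized density $q_n$ has $\ell(q_n) = \ell^* + o_p(\theta_n)$. Both claims will therefore follow from
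\begin{equation}
\label{eq:max}
\ell(\hat P) = \ell^* + H_{\theta_n}(Z_n) + o_p(\theta_n).
\end{equation}

For $w \in [0,1]$, the measure $(1+h)P + w(1-\eta)(Q_\pm - P)$ is positive. By Proposition~\ref{prop:split}(c)--(d), it has $\zeta = 0$ and $\beta = \pm w\theta_n + o_p(\theta_n)$. Maximizing \eqref{eq:expand} over $w$ and the sign gives the lower bound in \eqref{eq:max}.

For the upper bound, let $v_\pm$ attain $d_\pm$. Then $|Kv_\pm|_1 \leq Cs_m$, so $\|v_\pm\| \leq C/\sqrt m = o(\theta_n)$ by Proposition~\ref{prop:split}(b). Integrating $Kv_\pm \mp \psi \geq 0$ against $Q = \hat P$ gives
\[ \pm\beta \leq \sqrt n \, d_\pm + \sqrt n \, \langle v_\pm, g \rangle \leq \sqrt n \, d_\pm + \GG v_\pm + \|v_\pm\| \zeta. \]
Thus $|\beta| \leq \theta_n + o_p(\theta_n) + C\zeta/\sqrt m$. Since $\theta \mapsto H_\theta(z)$ is $|z|$-Lipschitz, \eqref{eq:expand} yields
\[ \ell(\hat P) \leq \ell^* + H_{\theta_n}(Z_n) + \{C|Z_n|\zeta/\sqrt m - \zeta^2/2\} + o_p(\theta_n). \]
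The term in braces is at most $C^2 Z_n^2/2m = o_p(\theta_n)$, which proves \eqref{eq:max}.
\end{proof}

The densities $q_n$ were built from the unknown $p$, so they are not estimators. We show next that the algorithm \eqref{eq:em} does equally well without this knowledge.

\section{An optimal nonparametric near-MLE}
\label{S:nmle}

\subsection{Proposal}

Given a non-random tolerance $\Delta_n > 0$ with $\Delta_n = o(n)$, stop \eqref{eq:em} at
\begin{equation}
\label{eq:rule}
T = \min\{t: \ell(\hat P) - \ell(p_t) \leq \Delta_n\}.
\end{equation}
This is the rule of \citet{cmw}, with the MLE as the external benchmark and an absolute tolerance in place of a relative one.

Our analysis uses an inequality from \citet{ct} and \citet{vsk}. For any density $q$, with update $q^+ = q\Gamma_q$,
\begin{equation}
\label{eq:ct}
\int q^+ \log\frac{p_{t+1}}{p_t} \, dx \geq \frac{\ell(q) - \ell(p_t)}{n}.
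\end{equation}
Indeed, $\Gamma_{p_t}(x)/\Gamma_q(x)$ is an average of the ratios $f_q(Y_i)/f_{p_t}(Y_i)$, with weights that each integrate to $1/n$ against $q^+$. Now use Jensen's inequality and $\int q^+ \log \Gamma_q \, dx \geq 0$. If $q/p_0$ is bounded, then the partial sums of the left-hand side are at most $D(q^+, p_0) < \infty$, so $\sup_t \ell(p_t) \geq \ell(q)$. Such $q$ are weakly dense, so $T$ is finite.

\subsection{Theoretical results}

The early iterations are governed by the population version of the algorithm,
\[ \bar p_0 = p_0, \quad \bar p_{t+1} = \bar p_t \, K(f/\bar f_t), \quad \bar f_t = f_{\bar p_t}. \]
Each $\bar p_t$ has full support, so \eqref{eq:envelope} also holds with $\bar f_t$ in place of $f$, with constants depending on $t$. Each multiplier $K(f/\bar f_t)$ is therefore continuous and positive. It is known that $D(p, \bar p_t)$ is non-increasing \citep[e.g.,][]{cmw.fredholm}, and we need the auxiliary fact that its limit is zero. The divergence comparison used below is due to \citet[Theorem~21]{jpw} in the normal case.

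\begin{prop}
\label{prop:pop}
$D(p, \bar p_t) \to 0$ as $t \to \infty$.
\end{prop}

\begin{proof}
Let $\delta_t = D(f, \bar f_t)$. By Jensen's inequality, $D(p, \bar p_t) - D(p, \bar p_{t+1}) \geq \delta_t$. So $\sum_t \delta_t < \infty$, and $\bar p_t \to p$ weakly by compactness and identifiability.

We claim that, uniformly over $g, g'$ in the family $\{f, \bar f_0, \bar f_1, \ldots\}$,
\begin{equation}
\label{eq:chisq}
\int (g - g')^2/g' \, dy \leq C \int (\sqrt g - \sqrt{g'})^2 \, dy.
\end{equation}
In the normal case, $g(y+1)/g(y) \asymp e^{-y/\tau}$. In the Poisson case, $(y+1)g(y+1)/g(y)$ is non-decreasing by Cauchy--Schwarz, at most $\tau$, and at least $g(1) \geq c$. In both cases $g \asymp 1$ on bounded sets. So there are $L$ and $y_0$ such that a unit step changes $r = g/g'$ by a factor at most $L$, and a unit step outwards from $|y| \geq y_0$ divides $g$ by at least $2L$. Choose $B \geq 4L$ such that $r \leq B$ on $|y| \leq y_0 + 1$.

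Where $r \leq B$, the two integrands in \eqref{eq:chisq} are comparable. If $r(y) > B$, take unit steps towards the origin until, after $l$ steps, reaching the first point $y'$ with $r(y') \leq B$. Then $|y'| \geq y_0$ and $r(y') \geq 4$, so the left integrand at $y$ is at most
\[ r(y) g(y) \leq B 2^{-l} g(y') \leq 4B 2^{-l} (\sqrt g - \sqrt{g'})^2(y'). \]
Integrating and summing over $l$ proves \eqref{eq:chisq}.

There are arbitrarily large $u$ with $\delta_u \leq \delta_s$ for all $s \leq u$. For such $u > t$, the inequality $\log x \leq x - 1$ gives
\[ D(\bar p_u, \bar p_t) = \sum_{s=t}^{u-1} \int \bar p_u \log K(f/\bar f_s) \, dx \leq \sum_{s=t}^{u-1} \int \frac{(f - \bar f_s)(\bar f_u - \bar f_s)}{\bar f_s} \, dy \leq C\sum_{s \geq t} \delta_s. \]
The last step uses Cauchy--Schwarz, \eqref{eq:chisq}, and the triangle inequality for Hellinger distance, whose square is at most $D$. By lower semicontinuity, $D(p, \bar p_t) \leq C\sum_{s \geq t}\delta_s \to 0$.
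\end{proof}

The second main result says that, at every tolerance, the near-MLE recovers $p$ with the largest possible asymptotic probability.

\begin{prop}
\label{prop:optimal}
Along a regular sequence, let $\pi_n = \Pr\{H_{\theta_n}(Z) \leq \Delta_n\}$, with $Z \sim {\sf N}(0,1)$.
\begin{itemize}
\item[(a)] For every $\epsilon > 0$, $\Pr(\|p_T - p\|_\tv \leq \epsilon) \geq \pi_n - o(1)$.
\item[(b)] Let $\tilde P_n$ be any random probability measures on $\X$, even depending on $p$, with $\ell(\hat P) - \ell(\tilde P_n) \leq \Delta_n$. For every $\epsilon_n \to 0$, $\Pr(\|\tilde P_n - P\|_\tv \leq \epsilon_n) \leq \pi_n + o(1)$.
\end{itemize}
In particular, $p_T$ is $L_1$-consistent along the sequence if $\Delta_n/\theta_n \to \infty$, and otherwise no estimator with deficit at most $\Delta_n$ is.
\end{prop}

\begin{proof}
Passing to a subsequence, assume that $\theta_n \to \theta \geq 0$ and that $\Delta_n/\theta_n$ converges in $[0,\infty]$. Then $H_{\theta_n}(Z_n)/\theta_n$ converges in distribution to $H_\theta(Z)/\theta$, read as $|Z|$ if $\theta = 0$. This limit has no atoms, so
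\[ \Pr\{H_{\theta_n}(Z_n) + o_p(\theta_n) \leq \Delta_n\} = \pi_n + o(1). \]
Now (b) follows from Proposition~\ref{prop:cost}(a). By Proposition~\ref{prop:cost}(b), the event $A_n = \{\ell(\hat P) - \ell(q_n) \leq \Delta_n\}$ has probability $\pi_n + o(1)$. For (a), it is enough to show that $\Pr(A_n, \, \|p_T - p\|_\tv > \epsilon) \to 0$.

By the uniform law of large numbers, $\Gamma_p \to 1$ and $\Gamma_{\bar p_t} \to K(f/\bar f_t)$, uniformly on $\X$ in probability. Also, if $q/q'$ is uniformly close to 1, then so is $\Gamma_q/\Gamma_{q'}$. Hence $q_n^+/p \to 1$ and, by induction, $p_t/\bar p_t \to 1$ for each fixed $t$, in the same sense. Therefore $D(q_n^+, p_t) \to D(p, \bar p_t)$ in probability. Using Proposition~\ref{prop:pop}, fix $t$ with $D(p, \bar p_t) < \epsilon^2/8$.

On $A_n$, every $s < T$ has $\ell(p_s) < \ell(q_n)$. By \eqref{eq:ct}, $D(q_n^+, p_s)$ is then non-increasing up to $s = T$. So, on $A_n \cap \{T \geq t\}$, Pinsker's inequality gives
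\[ \|p_T - p\|_\tv \leq \{2D(q_n^+, p_t)\}^{1/2} + \|q_n^+ - p\|_\tv \leq \epsilon/2 + o_p(1). \]
It remains to consider $T = s$ for each $s < t$. If $\bar p_s = p$, then $\|p_s - p\|_\tv = o_p(1)$. Otherwise $n^{-1}\{\ell(P) - \ell(p_s)\} \to D(f, \bar f_s) > 0$, and $\Pr(T = s) \to 0$ because $\Delta_n = o(n)$. This proves (a). The last claim follows because $\pi_n \to 1$ if and only if $\Delta_n/\theta_n \to \infty$.
\end{proof}

Passing from regular sequences to all sample sizes gives three simple statements.

\begin{prop}
\label{prop:regimes}
Assume \eqref{eq:assume}, and let $T$ be as in \eqref{eq:rule}, with $\Delta_n = o(n)$.
\begin{itemize}
\item[(a)] If $\Delta_n \to \infty$, however slowly, then $p_T$ is $L_1$-consistent.
\item[(b)] If $\Delta_n = \Delta$ is fixed, then \eqref{eq:wilks} holds. Moreover, $p_T$ is consistent along a sequence of sample sizes if and only if $\min_j |\log(n\lambda_j)| \to \infty$ along it. There is such a sequence of logarithmic density one.
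\item[(c)] If $\Delta_n = O\{(\log\log n/\log n)^{1/2}\}$, then no estimator with deficit at most $\Delta_n$ is consistent along any sequence of sample sizes.
\end{itemize}
\end{prop}

\begin{proof}
Every sequence has a regular subsequence, along which $\theta_n = O(1)$, $\theta_n\sqrt m \to \infty$, and $m \sim \log n/\log\log n$. With Proposition~\ref{prop:optimal}, this gives (a) and (c).

Since $H_\theta(z) \leq z^2/2$, we always have $\pi_n \geq \Pr(\chi_1^2 \leq 2\Delta)$, and equality holds when $\theta_n^2 \geq 2\Delta$. The latter is true along the regular sequence $n = \lceil \Delta/(G\lambda_m) \rceil$, $m \to \infty$, which proves \eqref{eq:wilks}. Consistency along a regular sequence is equivalent to $n\lambda_m \to 0$, and this gives the stated criterion.

Finally, discard every $n$ with $|\log(n\lambda_j)| \leq (\log j)^{1/2}$ for some $j \geq 1$. The remaining sample sizes meet the criterion. By \eqref{eq:lambda}, only $O(\log N/\log\log N)$ indices $j$ affect those $n \leq N$, and each removes $O\{(\log\log N)^{1/2}\}$ from $\sum_{n \leq N} 1/n$. The total removed is $o(\log N)$.
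\end{proof}

For example, stopping $1.92$ log-likelihood units short of the maximum recovers $p$ with asymptotic probability at least $0.95$, and at the worst sample sizes no estimator with that deficit does better. By contrast, a fixed relative tolerance typically makes $\Delta_n$ proportional to $n$. Then $T$ is bounded in probability, which agrees with the small stopping times reported by \citet{cmw}, and $p_T$ is inconsistent unless some $\bar p_t$ equals $p$.

These results have limits. The asymptotics are driven by $m \sim \log n/\log\log n$, and \eqref{eq:lambda} suggests that the eigenvalues separate only once $m$ exceeds about $a^2/4\tau$. So we do not claim that \eqref{eq:wilks} is accurate at moderate $n$ when $\X$ is wide relative to the kernel. The proofs also use the fact that the likelihood is maximized over the support of $P$. Lastly, the single degree of freedom comes from $\lambda_{j-1}/\lambda_j \to \infty$. For kernels with more slowly decaying eigenvalues, or in higher dimensions, we expect a larger cost, and we leave its value open.

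\end{document}
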